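\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sg}[2]{\lfloor #1\rceil^{#2}}

\title[Finite-Time Tracking Without a Velocity Advantage]{Finite-Time Tracking Without a Velocity Advantage in the Pursuer--Evader Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shim and Ahn proved finite-time tracking in a nonsmooth pursuer--evader model, assuming that each successful pursuer has a larger velocity gain than its evader. We determine the exponents for which this inequality can be reversed in their closed tracking subsystem, with $n\ge2$ pairs and constant positive kernels. Let $\alpha_1,\alpha_2,\alpha_3$ be the flocking, velocity and position exponents, let $h=2\alpha_3/(1+\alpha_3)$, and suppose that the attraction gains are not all equal. Then local finite-time stability is possible with every pursuer inferior to its evader if and only if $\alpha_2\ge\max\{\alpha_1,h+h/\alpha_1-1\}$. It holds for arbitrary velocity gains if and only if the inequality is strict. The exponents that Shim and Ahn use for constant kernels form the tip of this wedge. There we find the threshold $2(n-1)\kappa/(3-h)$, where $\kappa$ is the flocking strength per link. For sufficiently large and well-separated attraction gains, a common velocity deficit below the threshold is overcome in finite time from all initial data, while a deficit above it produces unbounded errors. At these exponents, no choice of attraction gains overcomes twice the threshold.
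\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
A pursuer that reacts less strongly than its target is expected to lose it. A predator may face more agile prey, and a surveillance drone may follow a vehicle that answers every maneuver with a stronger one. Pursuers often move in groups, however, and it is natural to ask whether a group can succeed when each of its members would fail alone.

Finite-time convergence under continuous feedback has been studied in many settings. These include the double integrator \cite{Hai}; Lyapunov and homogeneity criteria \cite{BB1,BB2}; inertial systems with sublinear damping \cite{Shi}; and flocking with sublinear velocity couplings \cite{HWZ}. Recently, Shim and Ahn \cite{SA} introduced a model of $N$ pursuer--evader pairs in which some pursuers capture their evaders in finite time. In their theorem, the velocity gain $\gamma_i$ of every successful pursuer exceeds the gain $\gamma_i^*$ of its evader. Such a pursuer would also succeed without the group. This leads to the following question:
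\begin{quote}
``Can flocking replace the velocity advantage $\gamma_i>\gamma_i^*$, and how large a disadvantage can it make up for?''
\end{quote}

We first recall the model. Write $\sg{s}{\alpha}:=\operatorname{sgn}(s)|s|^\alpha$, applied to vectors componentwise. In \cite{SA}, the position and velocity errors $\hat x_i,\hat v_i\in\R^d$ of the successful group $\mathcal N_1$ solve the closed subsystem
\begin{equation}\label{A1}
\begin{cases}
\dot{\hat x}_i=\hat v_i,\qquad i\in\mathcal N_1,\\
\displaystyle\dot{\hat v}_i=\frac{\kappa_f}{N}\sum_{j\in\mathcal N_1}\phi_f(\|\hat x_i-\hat x_j\|_{\alpha_3+1})\sg{\hat v_j-\hat v_i}{\alpha_1}\\
\qquad-(\gamma_i-\gamma_i^*)\sg{\hat v_i}{\alpha_2}-\psi_{r,i}(\|\hat x_i\|_{\alpha_3+1}^{\alpha_3+1})\sg{\hat x_i}{\alpha_3}.
\end{cases}
\end{equation}
Here $\phi_f$ is the flocking kernel and $\psi_{r,i}$ is the net attraction kernel. As in condition $(\mathcal G4)(1)$ of \cite{SA}, we take these kernels to be constant. We let $\mathcal N_1=[n]:=\{1,\dots,n\}$ with $n\ge2$, and set
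\[
\kappa:=\frac{\kappa_f\phi_f}{N}>0,\quad k_i:=\psi_{r,i}>0,\quad g_i:=\gamma_i-\gamma_i^*,\quad (a,b,\rho):=(\alpha_1,\alpha_2,\alpha_3)\in(0,1)^3.
\]
The $d$ coordinates then decouple, and each one solves
\begin{equation}\label{S}
\dot x_i=v_i,\qquad \dot v_i=\kappa\sum_{j=1}^n\sg{v_j-v_i}{a}-g_i\sg{v_i}{b}-k_i\sg{x_i}{\rho},\qquad i\in[n].
\end{equation}
Statements about \eqref{S} near the origin apply to \eqref{A1} as soon as the kernels are constant near zero. We call pursuer $i$ \emph{inferior} if $g_i<0$, and we call $-g_i$ its \emph{deficit}. The size $r$ of a state is defined by
\[
E_i:=\frac{v_i^2}{2}+\frac{k_i|x_i|^{1+\rho}}{1+\rho},\qquad E:=\sum_{i=1}^nE_i,\qquad r:=\sqrt{2E}.
\]
For an isolated pair, $\dot E_i=-g_i|v_i|^{1+b}$. Hence an inferior pursuer acting alone never removes a nonzero error.

The vector field of \eqref{S} is continuous and grows at most linearly, so classical solutions exist globally. They need not be unique.

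\begin{definition}\label{D1.1} (Finite-time stability and escape)
\begin{enumerate}
\item System \eqref{S} is \emph{finite-time stable} if the origin is Lyapunov stable and there are $r_0,T>0$ such that every solution with $r(0)\le r_0$ vanishes for $t\ge T$.
\item System \eqref{S} exhibits \emph{escape} if there are $r_0,T>0$ and an open set $\mathcal O\subset\{r<r_0\}$, with the origin in its closure, such that every solution starting in $\mathcal O$ reaches $\{r=r_0\}$ by time $T$.
\end{enumerate}
\end{definition}

Escape rules out Lyapunov stability. Our results are expressed through
\begin{equation}\label{mu}
h:=\frac{2\rho}{1+\rho},\qquad \mu(s):=\max\Big\{s,\ h+\frac hs-1\Big\},\quad 0<s<1.
\end{equation}
The exponent relations in $(\mathcal G4)(1)$ of \cite{SA} say exactly that $a=b=h$. We reach our conclusions in three steps.

\begin{itemize}
\item (Step A): If $b>\mu(a)$ and the $k_i$ are not all equal, then \eqref{S} is finite-time stable for \emph{every} $g\in\R^n$. The worst-case settling time from small data has exact order $r(0)^{1-\mu(a)}$. If $b=\mu(a)$, the same holds for small $|g|$ (Theorem~\ref{T3.1}).

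\item (Step B): This range is optimal. If $b<a$, one inferior pursuer causes escape. If $a\le b<\mu(a)$, escape occurs whenever $\sum_ig_i<0$. If $b=\mu(a)$, a large common deficit causes escape (Theorem~\ref{T3.2} and Corollary~\ref{C3.1}).

\item (Step C): At the point $a=b=h$, the critical common deficit, in the limit of large and well-separated $k_i$, is exactly
\begin{equation}\label{gc}
\gamma_c:=\frac{2(n-1)\kappa}{3-h}.
\end{equation}
At this point no choice of the $k_i$ overcomes the deficit $2\gamma_c$ (Theorem~\ref{T3.3}).
\end{itemize}

Section~\ref{sec:2} collects basic estimates and two Lyapunov-type lemmas, and reviews the closest earlier work. Section~\ref{sec:3} carries out Steps A--C. Section~\ref{sec:4} lists the questions that remain open.

\section{Preliminaries}\label{sec:2}
We write $|\cdot|$ for the Euclidean norm, $\one:=(1,\dots,1)$, and $\bar x,\bar v$ for the means of the $x_i$ and the $v_i$. A dot over a function of the state denotes its derivative along \eqref{S}. The positive constants $c,C$ may depend on all parameters unless stated otherwise. Terms $o(\cdot)$ refer to $r\to0$ with the parameters fixed.

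\subsection{Basic estimates}\label{sec:2.1}
By \eqref{mu}, we have $(2-h)(1+\rho)=2$ and
\[
1+\mu(s)=(1+s)\max\{1,h/s\}.
\]
Thus $\mu(s)=s$ for $s\ge h$, and $\mu(s)>h$ for $s<h$. Moreover, $\mu(s)<1$ if and only if $s>\rho$. Set
\begin{gather*}
U:=E-\tfrac12|v|^2,\qquad D:=\kappa\sum_{i<j}|v_i-v_j|^{1+a},\\
w:=|v-\bar v\one|,\qquad y:=|x-\bar x\one|,\qquad S:=\tfrac12w^2+y^{1+\rho}.
\end{gather*}
The constants in \eqref{B1}--\eqref{B4} below do not depend on $g$. First,
\begin{equation}\label{B1}
w\le|v|\le r,\quad |x|\le Cr^{2-h},\quad |\nabla U|\le Cr^h,\quad cw^{1+a}\le D\le Cw^{1+a}.
\end{equation}
The flocking forces sum to zero, and their inner product with $v$ is $-D$. Hence
\begin{equation}\label{B2}
\dot E=-D-\sum_ig_i|v_i|^{1+b}.
\end{equation}
For the same reason, $\frac{d}{dt}\frac12w^2\le-D+Cw(r^h+|g||v|^b)$. Also $|\frac{d}{dt}y^{1+\rho}|\le Cr^hw$. If $a<\min\{b,h\}$, then $h(1+a)/a=1+\mu(a)$ and $b(1+a)/a>1+b$. Young's inequality therefore gives
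\begin{equation}\label{B3}
\max\Big\{\dot S,\ \frac{d}{dt}\frac{w^2}{2}\Big\}\le-\frac D2+Cr^{1+\mu(a)}+o(r^{1+b})\qquad\text{if }a<\min\{b,h\}.
\end{equation}

Next, let $\mathcal X:=\sum_i(v_i\partial_{x_i}-k_i\sg{x_i}{\rho}\partial_{v_i})$ be the conservative part of the vector field. Every bilinear form $W(x,v)$ satisfies
\begin{equation}\label{B4}
|W|\le Cr^{3-h},\qquad \dot W\le\mathcal XW+Cr^{2-h}\big(w^a+|g||v|^b\big).
\end{equation}
The dilation $(x,v)\mapsto(\ell^{2-h}x,\ell v)$ multiplies each of $\mathcal XW$, $r^2$ and $w^2$ by $\ell^2$. For the simplest bilinear form,
\begin{equation}\label{B5}
\mathcal X\langle x,v\rangle=|v|^2-(1+\rho)U\le-\tfrac12r^2+\tfrac32|v|^2.
\end{equation}

\begin{lemma}\label{L2.1} \emph{(Two absorption rules)}
\begin{enumerate}
\item Let $s\in(0,1)$, $m\ge\mu(s)$ and $\eta>0$. For $0<r\le1$ and $0\le u\le r$,
\[
u^2+r^{2-h}u^s\le\eta r^2+C_\eta r^{1-m}u^{1+s}.
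\]
\item Let $f_1,f_2$ be continuous on a compact set, with $f_1\le0$ everywhere and $f_2<0$ on $\{f_1=0\}$. Then $Kf_1+f_2<0$ everywhere for large $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $u=\zeta r^\theta$ with $\theta=\max\{1,h/s\}$. The left side is at most
\[
2r^{2-\theta s}u^s=2r^2\zeta^s\le r^2(\eta+C_\eta\zeta^{1+s})=\eta r^2+C_\eta r^{1-\mu(s)}u^{1+s}.
\]
(2) On the compact set $\{f_2\ge0\}$, the function $f_1$ is bounded above by a negative constant.
\end{proof}

Suppose that $G:=\sum_ig_i\ne0$. We apply Lemma~\ref{L2.1}(2) on $\{|v|=1\}$ with $f_1=-w^{1+b}$ and $f_2=-\operatorname{sgn}(G)\sum_ig_i|v_i|^{1+b}$. If $a<b$ and $r$ is small, this yields
\begin{equation}\label{B6}
\operatorname{sgn}(G)\sum_ig_i|v_i|^{1+b}\ge c|v|^{1+b}-Cw^{1+b}\ge c|v|^{1+b}-\frac D2.
\end{equation}

\subsection{Stability and instability lemmas}\label{sec:2.2}
The first lemma adds a cross term to a power of the energy. This is a known construction; see \cite{Shi} and the references there. We need a version in which the energy may increase.

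\begin{lemma}\label{L2.2} \emph{(Finite-time stability)}
Let $m\in[h,1)$, let $W$ be a bilinear form, and let $c_0,C_0>0$. There is $\delta>0$, independent of $g$, with the following property. Suppose that some function $\mathcal D\ge0$ satisfies, for all small $r$,
\[
\dot E\le-\mathcal D+\delta r^{1+m},\qquad \dot W\le-c_0r^2+C_0r^{1-m}\mathcal D.
\]
Then every solution with small $r(0)$ satisfies $r(t)\le Cr(0)$ for all $t\ge0$, and vanishes for $t\ge Cr(0)^{1-m}$.
\end{lemma}

\begin{proof}
Let $L:=r^{3-m}/(3-m)+\varepsilon W$. By \eqref{B4} and $m\ge h$, we can fix $\varepsilon\in(0,1/C_0]$ such that $L$ is comparable to $r^{3-m}$ for $r\le1$. With $\delta:=\varepsilon c_0/2$, we have near the origin
\[
\dot L=r^{1-m}\dot E+\varepsilon\dot W\le-\delta r^2\le-cL^{2/(3-m)}.
\]
Hence $L$ is nonincreasing, and $L^{(1-m)/(3-m)}$ decreases at least at a fixed rate while it is positive.
\end{proof}

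The second lemma is a quantitative form of Chetaev's theorem \cite{RHL}.

\begin{lemma}\label{L2.3} \emph{(Escape)}
Let $\Lambda$ be $C^1$ on $\{0<r\le r_0\}$ and positive at points arbitrarily near the origin. Suppose that $\Lambda\le r^2$, and that $\dot\Lambda\ge cr^{1+b}$ wherever $\Lambda>0$. Then \eqref{S} exhibits escape.
\end{lemma}

\begin{proof}
Consider a solution starting in $\mathcal O:=\{0<r<r_0,\ \Lambda>0\}$. Until it reaches $r=r_0$, it satisfies $r^2\ge\Lambda\ge\Lambda(0)>0$ and $\dot\Lambda\ge c\Lambda^{(1+b)/2}$. Since $\Lambda\le r_0^2$, this lasts at most $2r_0^{1-b}/(c(1-b))$.
\end{proof}

\subsection{Previous results}\label{sec:2.3}
For \eqref{S}, the results of Shim and Ahn \cite[Lemmas 3.2--3.3, Theorem 3.3]{SA} give finite-time stability when $a=b=h$ and $\min_ig_i>0$. They also treat power-law kernels and a second group of pursuers that fails.

For positive damping, exact homogeneity is known to be unnecessary. Shi \cite[Theorem 3.2]{Shi}, extending scalar results that go back to Haimo \cite{Hai}, proves local finite-time stability for a potential of order $1+\rho$ and a damping of order $b$ whenever $\rho<b<1$. In both \cite{SA} and Shi's theorem, every velocity of the tracking system is damped and the energy is nonincreasing. In our setting, when $\sum_ig_i<0$, the energy increases at every state with $v_1=\dots=v_n\ne0$.

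The stabilization of unstable oscillators by dissipative coupling and frequency mismatch is known for smooth systems as \emph{amplitude death} \cite{AEK,MS}, and we borrow this mechanism. There the stability of the rest state is read from a linearization. System \eqref{S} has no linearization at the origin, and its frequencies depend on the amplitudes. The two branches of $\mu$ correspond to the fast and slow decay regimes of oscillators with positive power-law damping \cite{AAH}. To our knowledge, the criterion $b\ge\mu(a)$ and the constant \eqref{gc} are new.

\section{Tracking success or failure under a velocity deficit}\label{sec:3}

\subsection{The three regimes}\label{sec:3.1}
For fixed $\rho$, the diagonal $b=a$ and the curve $b=\mu(a)$ divide the square $(0,1)^2$ into three open regions.
\begin{itemize}
\item $(\mathcal R1)$ (No advantage is needed): $b>\mu(a)$.
\item $(\mathcal R2)$ (The total advantage matters): $a<b<\mu(a)$. This forces $a<h$.
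\item $(\mathcal R3)$ (Each advantage matters): $b<a$.
\end{itemize}
The only point on the boundary of all three regions is $(h,h)$, the point used in \cite{SA}. On the diagonal $a=b$, we set $p:=1+a$ and
\[
\Phi(v):=\sum_ig_i|v_i|^p+\kappa\sum_{i<j}|v_i-v_j|^p,
\]
so that
\begin{equation}\label{C1}
\dot v=-\tfrac1p\nabla\Phi(v)-\nabla U(x),\qquad \dot E=-\Phi(v).
\end{equation}

\begin{remark}\label{R3.1}
The following heuristic explains the regions; the proofs do not use it. Inferior pursuers gain energy at the rate $r^{1+b}$. Unequal attraction gains pull the errors apart with a force of order $r^h$. If $a\ge h$, flocking cannot resist this force, so $w$ is of order $r$ and $D$ is of order $r^{1+a}$. If $a<h$, flocking nearly locks the velocities together, and $w$ is only of order $r^{h/a}$. In both cases $D$ is of order $r^{1+\mu(a)}$. Thus flocking can fail by being too weak or by being too rigid.
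\end{remark}

\subsection{Finite-time tracking success}\label{sec:3.2}
We first construct a cross term that decreases whenever the velocities are nearly aligned. The nested construction follows Matrosov's method; see \cite{MM}.

\begin{lemma}\label{L3.1} \emph{(A cross term for unequal attraction gains)}
If the $k_i$ are not all equal, there is a bilinear form $W$, independent of $g$, such that
\[
\mathcal XW\le-cr^2+Cw^2.
\]
\end{lemma}

\begin{proof}
We may assume that $k_1>k_2$. Put $\sigma_i:=k_i^{1/\rho}$ and $z:=\sigma_1x_1-\sigma_2x_2$, and define
\[
W_1:=z(v_1-v_2),\qquad W_2:=-zv_1,\qquad W_3:=\langle x,v\rangle.
\]
Let $\Sigma:=\{r=1,\ w=0\}$. Then
\begin{align*}
\mathcal XW_1&=-z\big(\sg{\sigma_1x_1}{\rho}-\sg{\sigma_2x_2}{\rho}\big)\le0&&\text{on }\Sigma,\\
\mathcal XW_2&=-(\sigma_1-\sigma_2)v_1^2\le0&&\text{on }\Sigma\cap\{z=0\},\\
\mathcal XW_3&=-(1+\rho)/2<0&&\text{on }\Sigma\cap\{v=0\}.
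\end{align*}
Equality holds in the first line only if $z=0$, and in the second only if $v=0$.

We apply Lemma~\ref{L2.1}(2) three times. First, $\mathcal X(K_2W_2+W_3)<0$ on $\Sigma\cap\{z=0\}$ for some $K_2$. Next, $W:=K_1W_1+K_2W_2+W_3$ satisfies $\mathcal XW<0$ on $\Sigma$ for some $K_1$. Finally, $\mathcal XW-Cw^2\le-c$ on $\{r=1\}$ for some $c,C>0$. The dilation in Section~\ref{sec:2.1} extends this inequality to all states.
\end{proof}

\begin{theorem}\label{T3.1} \emph{(Tracking without a velocity advantage)}
Suppose that the $k_i$ are not all equal. Assume either that $b>\mu(a)$ and $g\in\R^n$ is arbitrary, or that $b=\mu(a)$ and $|g|$ is sufficiently small. Then \eqref{S} is finite-time stable. For every solution with small $r(0)$, the first time $T$ at which it vanishes satisfies
\[
T\le Cr(0)^{1-\mu(a)}.
\]
If in addition $v_1(0)=\dots=v_n(0)$, then $T\ge cr(0)^{1-\mu(a)}$.
\end{theorem}

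\begin{proof}
Put $m:=\mu(a)$, so that $h\le m\le b<1$.

\smallskip\noindent$\bullet$ (Stability and upper bound): Take $W$ from Lemma~\ref{L3.1}. We use \eqref{B2}, \eqref{B4}, and Lemma~\ref{L2.1}(1) with $(u,s)=(w,a)$ and small $\eta$. For $r\le1$ they give
\begin{align*}
\dot E&\le-D+C|g|r^{b-m}\,r^{1+m},\\
\dot W&\le-cr^2+Cr^{1-m}D+C|g|r^{b-m}\,r^2,
\end{align*}
with $c,C$ independent of $g$. The factor $|g|r^{b-m}$ can be made arbitrarily small, by restricting $r$ if $b>m$ and by restricting $|g|$ if $b=m$. Hence Lemma~\ref{L2.2} applies with $\mathcal D=D$.

\smallskip\noindent$\bullet$ (Lower bound): Let $F:=E$ if $a\ge h$, and $F:=E-w^2$ if $a<h$. By \eqref{B2}, together with \eqref{B3} in the second case,
\[
\dot F\ge-Cr^{1+m}\ge-Cr(0)^{1+m}.
\]
Since $w(0)=0$, the function $F$ passes from $r(0)^2/2$ at time $0$ to zero at time $T$. The lower bound follows.
\end{proof}

The condition on the $k_i$ cannot be dropped. If all $k_i$ are equal and all $g_i$ equal the same negative number, then \eqref{S} has solutions in which all pairs move identically, and their energy never decreases.

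For comparison with the failure results below, we record the cases in which the energy decreases. The argument here is the known one for positive damping.

\begin{proposition}\label{P3.1} \emph{(Dissipative cases)}
Let $\min\{a,b\}>\rho$. Then \eqref{S} is finite-time stable if $\min_ig_i>0$, or if $a<b$ and $\sum_ig_i>0$, or if $a=b$ and $\Phi(v)>0$ for all $v\ne0$.
\end{proposition}

\begin{proof}
By \eqref{B2}, \eqref{B6} and \eqref{C1}, respectively, we have $\dot E\le-\mathcal D$ for small $r$, where $\mathcal D:=c(w^{1+a}+|v|^{1+b})$. Take $m:=\max\{\mu(a),\mu(b)\}<1$ and $W:=\langle x,v\rangle$. The second hypothesis of Lemma~\ref{L2.2} follows from \eqref{B4}, \eqref{B5}, and Lemma~\ref{L2.1}(1) applied to $(w,a)$ and to $(|v|,b)$.
\end{proof}

\subsection{Tracking failure}\label{sec:3.3}
We now show that the range of exponents in Theorem~\ref{T3.1} cannot be enlarged. Most cases follow from one criterion.

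\begin{lemma}\label{L3.2} \emph{(A criterion for escape)}
Let $I\subset[n]$ and $u:=(\sum_{i\in I}v_i^2)^{1/2}$. Let $F$ be a $C^1$ function with the following properties for small $r$:
\begin{enumerate}
\item $F\le u^2-E+2U$, and $F=E$ on a line through the origin contained in $\{x=0\}$;
\item $\dot F\ge c(u^{1+b}+D)-o(r^{1+b})$;
\item if $b\ge h$, there is a bilinear form $W$ with $|W|\le C|x|u$ and
\[
\dot W\le-cr^2+C(u^2+r^{2-h}u^b)\qquad\text{on }\{F\ge-E/2\}.
\]
\end{enumerate}
Then \eqref{S} exhibits escape.
\end{lemma}

\begin{proof}
Condition (1) implies $F\le E$. In each of two cases we construct a function $\Lambda$ for Lemma~\ref{L2.3}. It equals $E$ on the line in (1), so it is positive at points arbitrarily near the origin.

\smallskip\noindent$\bullet$ (Case $b<h$): Put $\Lambda:=F-2U\le u^2-E\le r^2$. Where $\Lambda>0$, we have $u^2>r^2/2$. Since $|\dot U|\le Cr^{1+h}=o(r^{1+b})$, condition (2) gives $\dot\Lambda\ge cr^{1+b}$ there, for small $r$.

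\smallskip\noindent$\bullet$ (Case $b\ge h$): Put $P:=r^{b-1}W$, so that $|P|\le Cr^{2+b-h}$. From $|W|\le Cr^{2-h}u$ and \eqref{B2},
\begin{equation}\label{C2}
\dot P=r^{b-1}\dot W+(b-1)r^{b-3}W\dot E\le r^{b-1}\dot W+Cr^{b-h}\big(D+|g|r^bu\big).
\end{equation}
We now use (3), Lemma~\ref{L2.1}(1) with $s=m=b$, and $r^bu\le\eta r^{1+b}+C_\eta u^{1+b}$. They yield
\begin{equation}\label{C3}
\dot P\le-c_2r^{1+b}+C_2u^{1+b}+C_2r^{b-h}D\qquad\text{on }\{F\ge-E/2\}.
\end{equation}
Let $\Lambda:=F-\varepsilon P$. Choose $\varepsilon>0$ so small that $\varepsilon|P|\le E/2$ and $\varepsilon C_2$ is less than the constant in (2). Then $\Lambda\le r^2$, and $\Lambda>0$ implies $F\ge-E/2$. At such points,
\[
\dot\Lambda\ge\varepsilon c_2r^{1+b}-o(r^{1+b}).\qedhere
\]
\end{proof}

\begin{theorem}\label{T3.2} \emph{(Tracking failure)}
For any fixed $\kappa,k_1,\dots,k_n>0$, system \eqref{S} exhibits escape in each of the following cases:
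\begin{enumerate}
\item $b<a$ and $\min_ig_i<0$;
\item $a<b<\mu(a)$ and $\sum_ig_i<0$;
\item $b=\mu(a)$ and $g=-\gamma\one$, with $\gamma$ sufficiently large;
\item $a=b<h$ and $\Phi$ takes a negative value, as it does when $\sum_ig_i<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent$\bullet$ (Proof of (1)): Let $I:=\{i:g_i<0\}$, $E_I:=\sum_{i\in I}E_i$ and $F:=2E_I-E$. Condition (1) of Lemma~\ref{L3.2} holds, with the $v_i$-axis for any $i\in I$ as the line. Since $\dot E_i=-g_i|v_i|^{1+b}+O(r^{1+a})$,
\[
\dot F\ge\sum_i|g_i||v_i|^{1+b}-Cr^{1+a}.
\]
As $D\le Cr^{1+a}=o(r^{1+b})$, condition (2) holds. If $b\ge h$, take $W:=\sum_{i\in I}x_iv_i$. Then
\[
\dot W\le-E_I+\tfrac32u^2+Cr^{2-h}u^b+Cr^{2+a-h}.
\]
The last term is $o(r^2)$ because $a>b\ge h$. Moreover, $E_I\ge E/4$ on $\{F\ge-E/2\}$. Hence condition (3) holds.

\smallskip\noindent$\bullet$ (Proof of (2)): Here $a<\min\{b,h\}$. Let $I:=[n]$ and $F:=E-KS$, with $K\ge5$ to be fixed. Condition (1) of Lemma~\ref{L3.2} holds, with the line $\{x=0,\ v\in\R\one\}$. By \eqref{B2} and \eqref{B6}, we have $\dot E\ge c|v|^{1+b}-\frac32D$. Hence \eqref{B3} gives
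\[
\dot F\ge c|v|^{1+b}+D-CKr^{1+\mu(a)}-o(r^{1+b}).
\]
This is condition (2), because $b<\mu(a)$.

Take $W:=\bar x\sum_iv_i$. The flocking forces cancel in $\dot W$, and
\[
\bar x\sum_ik_i\sg{x_i}{\rho}=(1+\rho)U+\langle\bar x\one-x,\nabla U\rangle\ge U-Cyr^h.
\]
On $\{F\ge-E/2\}$ we have $Ky^{1+\rho}\le r^2$, so $yr^h\le K^{-1/(1+\rho)}r^2$. We can therefore fix $K$, independently of $g$, so that on this set
\begin{equation}\label{C4}
\dot W\le-\tfrac14r^2+\tfrac32|v|^2+C|g|r^{2-h}|v|^b.
\end{equation}
This is condition (3).

\smallskip\noindent$\bullet$ (Proof of (3)): Suppose first that $a\ge h$, so that $b=a$. For large $\gamma$, \eqref{B2} gives $\dot E\ge|v|^{1+b}+D$. By \eqref{B4} and \eqref{B5}, Lemma~\ref{L3.2} applies with $I=[n]$, $F=E$ and $W=\langle x,v\rangle$.

Now let $a<h$, so that $b>h$. Keep $K$, $F$ and $W$ from the proof of (2), and put $P:=r^{b-1}W$. Below, the constants $C_1,c_2,C_2$ do not depend on $\gamma$, while the required smallness of $r$ may. By \eqref{B2} and \eqref{B3},
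\[
\dot F\ge\gamma|v|^{1+b}+D-C_1r^{1+b}.
\]
When \eqref{C4} is inserted into \eqref{C2}, the terms containing $g$ are $O(|g|r^{1+2b-h})=o(r^{1+b})$. Hence \eqref{C3} holds with $u=|v|$ and with $c_2,C_2$ independent of $\gamma$.

Let $B:=2C_1/c_2$, $\gamma\ge BC_2$ and $\Lambda:=F-BP$. Since $b>h$, we have $B|P|\le E/2$ and $BC_2r^{b-h}\le1$ for small $r$. Thus $\Lambda\le r^2$, and $\dot\Lambda\ge C_1r^{1+b}$ wherever $\Lambda>0$. Also $\Lambda=E$ on the line used in (2). Lemma~\ref{L2.3} applies.

\smallskip\noindent$\bullet$ (Proof of (4)): Put $Q:=-\Phi(v)/r^p$. By \eqref{C1}, $\dot r=Qr^a$. By Euler's identity, $\zeta:=|\nabla\Phi|/p\ge Qr^a$. Let $C_3$ be such that $|\nabla U|\le C_3r^h$. At points where $Q\ge C_3r^{h-a}$, \eqref{C1} gives
\[
-\dot\Phi\ge p\zeta(\zeta-C_3r^h)\ge pQr^a(Qr^a-C_3r^h),
\]
and therefore
\[
\dot Q=-r^{-p}\dot\Phi-pQ^2r^{a-1}\ge-pC_3r^{h-a-1}\dot r.
\]
So $Q+C_4r^{h-a}$ is nondecreasing there, where $C_4:=pC_3/(h-a)\ge C_3$.

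Choose $q>0$ and a unit vector $e$ with $\Phi(e)<-2q$, and choose $r_0$ with $C_4r_0^{h-a}\le q$. The open set $\mathcal O:=\{0<r<r_0,\ Q>2q\}$ contains $(0,\tau e)$ for all small $\tau>0$. By the monotonicity just proved, a solution starting in $\mathcal O$ keeps $Q>q$ as long as $r\le r_0$. Thus $\dot r\ge qr^a$, and the solution reaches $r_0$ by time $r_0^{1-a}/(q(1-a))$.
\end{proof}

Cases (1), (2) and (4) together cover all exponents with $b<\mu(a)$. Combining the two theorems gives the following characterization.

\begin{corollary}\label{C3.1} \emph{(The exact range of exponents)}
Fix $\kappa>0$ and positive gains $k_i$ that are not all equal.
\begin{enumerate}
\item System \eqref{S} is finite-time stable for some $g\in(-\infty,0)^n$ if and only if $b\ge\mu(a)$.
\item It is finite-time stable for every $g\in\R^n$ if and only if $b>\mu(a)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{R3.2}
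Under escape, let the initial data tend to the origin within $\mathcal O$. The Arzel\`a--Ascoli theorem gives a solution that starts at the origin and reaches $r=r_0$. It can be attached to any captured trajectory at an arbitrarily late time. Definition 1.1 of \cite{SA} requires every solution to remain captured. In that sense, no initial datum of \eqref{S} then gives finite-time tracking by the whole group.
\end{remark}

\subsection{The critical deficit}\label{sec:3.4}
We turn to the half-diagonal $a=b\ge h$, which begins at the exponents of \cite{SA}. We call the attraction gains \emph{$M$-separated}, where $M\ge1$, if
\[
k_1\ge M,\qquad k_{i+1}\ge Mk_i\quad(1\le i<n).
\]
Let $V,V_1,\dots,V_n$ be independent random variables with density proportional to $(1-s^2)^{-h/2}$ on $(-1,1)$. The Beta integral gives
\begin{equation}\label{C5}
(l+1-h)\,\EE|V|^l=(l-1)\,\EE|V|^{l-2}\qquad\text{for real }l>1.
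\end{equation}
Define the averaged dissipation
\[
\Psi(A):=\EE\,\Phi(A_1V_1,\dots,A_nV_n),\qquad A\in\R^n.
\]
This function is $C^1$, homogeneous of degree $p$, and even in each variable. The next lemma averages one time scale after another, as in reiterated homogenization \cite{AB}. Its proof does not need uniqueness of solutions.

\begin{lemma}\label{L3.3} \emph{(Averaging)}
Let $a=b$, and fix $\kappa$ and $g$. Consider a sequence of solutions with $r(0)=1$ and with $M_\nu$-separated gains, where $M_\nu\to\infty$. Along a subsequence, the amplitudes $A_i^\nu:=\sqrt{2E_i^\nu}$ converge uniformly on $[0,1]$ to a solution of
\begin{equation}\label{C6}
\dot A=-\tfrac1p\nabla\Psi(A).
\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on the $k_i$. We have
\begin{equation}\label{C7}
\dot E_i=-\tfrac1pv_i\partial_i\Phi(v).
\end{equation}
Hence $|\dot E|\le Cr^p$, so $r\le C$ on $[0,1]$. Then $|\dot E_i|\le CA_i^\nu$, so the $A_i^\nu$ are uniformly Lipschitz. We pass to a subsequence with a uniform limit $A$.

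Let $\omega_i:=k_i^{1/(1+\rho)}$ and $\omega_0:=1$. Then $|x_i|\le C/\omega_i$ and $|\dot v_i|\le C\omega_i$. Let $\Pi$ be a monomial in $v_1,\dots,v_{j-1}$, let $l\ge1$ be an integer, and put $R:=x_jv_j^{l-1}\Pi$. Using $(2-h)k_j|x_j|^{1+\rho}=(A_j^\nu)^2-v_j^2$, we find
\[
(2-h)\dot R=(l+1-h)\,\Pi v_j^l-(l-1)(A_j^\nu)^2\,\Pi v_j^{l-2}+O(\omega_{j-1}/\omega_j),
\]
where the second term is absent if $l=1$. The error term tends to zero uniformly. Since $R\to0$ uniformly and $\dot R$ is bounded, $\dot R\to0$ weakly-$*$ in $L^\infty(0,1)$.

This recursion agrees with \eqref{C5}, and it gives the limit zero for odd $l$. Induction on the total degree therefore shows that
\[
\varphi(v^\nu)\ \overset{*}{\rightharpoonup}\ \EE\,\varphi(A_1V_1,\dots,A_nV_n)
\]
for every monomial $\varphi$. By the Weierstrass theorem, the same holds for every continuous $\varphi$.

Passing to the limit in \eqref{C7} gives $A_i\dot A_i=-\frac1pA_i\partial_i\Psi(A)$ almost everywhere. On $\{t:A_i(t)=0\}$, we have $\dot A_i=0$ almost everywhere, and $\partial_i\Psi(A)=0$ by evenness. Thus \eqref{C6} holds almost everywhere. It then holds everywhere, because its right side is continuous.
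\end{proof}

\begin{proposition}\label{P3.2} \emph{(Criterion for separated gains)}
Let $a=b\ge h$, and fix $\kappa$ and $g$. There is $M$ such that the following hold for all $M$-separated gains.
\begin{enumerate}
\item If $\Psi(A)>0$ for all $A\ne0$, then \eqref{S} is finite-time stable. If moreover $a=h$, every solution vanishes for $t\ge Cr(0)^{1-h}$.
\item If $\Psi$ takes a negative value, then \eqref{S} exhibits escape. If moreover $a=h$, every solution starting in the corresponding set $\mathcal O$ satisfies $r(t)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\ell>0$, the functions $\ell^{a-2}x(\ell^{1-a}t)$ and $\ell^{-1}v(\ell^{1-a}t)$ solve \eqref{S} with the same $\kappa,g$ and with gains $\ell^{(1+\rho)(h-a)}k_i$. Their size, measured with the new gains, is $r/\ell$. This scaling preserves $M$-separation for $\ell\le1$, and for all $\ell$ if $a=h$. We call such $\ell$ admissible.

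\smallskip\noindent$\bullet$ (Proof of (1)): Let $q>0$ be such that $\Psi(A)\ge q|A|^p$. A solution of \eqref{C6} with $|A(0)|=1$ satisfies $|A|\le1$ and $\frac{d}{dt}\frac12|A|^2=-\Psi\le-q|A|^2$. Hence $|A(1)|\le e^{-q}$.

Fix $\vartheta\in(e^{-q},1)$. For large $M$, every solution with $r(0)=1$ has $r(1)\le\vartheta$, since a sequence of counterexamples would contradict Lemma~\ref{L3.3}. Also $r\le C$ on $[0,1]$. By scaling, if $r(t)=\ell$ is admissible, then $r(t+\ell^{1-a})\le\vartheta\ell$, and $r\le C\ell$ in between. By iteration, the solution reaches the origin within the time $\ell^{1-a}/(1-\vartheta^{1-a})$, with $r\le C\ell$ until then.

The solution cannot leave the origin. Otherwise $r(t_0)=0$ and $r>0$ on some interval $(t_0,t_1]$. Applying the last bound at a time slightly larger than $t_0$ would produce a zero of $r$ in this interval.

\smallskip\noindent$\bullet$ (Proof of (2)): Put $Q(A):=-\Psi(A)/|A|^p$ for $A\ne0$. We first check that $Q$ has a regular value $q\in(0,\max Q)$. The function
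\[
J(s):=\EE|s-V|^p
\]
is smooth on $(-1,1)$. To see this near a given $s$, split the density of $V$ into a smooth compactly supported part and a part that vanishes near $s$. It follows that
\begin{equation}\label{C8}
\EE|A_iV_i-A_jV_j|^p=|A_j|^p\,\EE J(A_iV_i/A_j)
\end{equation}
is smooth on $\{|A_i|<|A_j|\}$. On $\{|A_i|=|A_j|\}$ it is a constant multiple of $|A_j|^p$. Hence $Q$ is smooth on each of the finitely many relatively open cells cut out by the hyperplanes $A_i=0$ and $A_i=\pm A_j$. A critical point of $Q$ is also critical for the restriction to its cell. Sard's theorem, applied to each cell, provides $q$.

Since $\langle\nabla Q,A\rangle=0$, solutions of \eqref{C6} satisfy
\[
\frac{d}{dt}|A|=Q|A|^a,\qquad \frac{d}{dt}Q=\tfrac1p|A|^p|\nabla Q|^2.
\]
Suppose that $|A(0)|=1$ and $Q(A(0))\ge q$. Then $|A(t)|\ge1+qt$, and $Q(A(1))>q$ because $q$ is a regular value.

Now evaluate $Q$ at the amplitudes $\sqrt{2E_i}$ of a solution of \eqref{S}. By Lemma~\ref{L3.3}, for large $M$ the conditions $r(0)=1$ and $Q(0)\ge q$ imply
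\[
Q(1)\ge q,\qquad r(1)\ge1+q/2,\qquad r\ge1/2\ \text{ on }[0,1].
\]
Let $\mathcal O:=\{0<r<1,\ Q>q\}$. This set is open and has the origin in its closure. For a solution starting in $\mathcal O$, put $t_0:=0$, $\ell_j:=r(t_j)$ and $t_{j+1}:=t_j+\ell_j^{1-a}$. By scaling, $Q(t_{j+1})\ge q$ and $\ell_{j+1}\ge(1+q/2)\ell_j$ as long as $\ell_j$ is admissible. The durations of the steps taken before $\ell_j$ exceeds $1$ are bounded by a fixed geometric series. This proves escape with $r_0=1$. If $a=h$, the iteration never stops, and $r\ge\ell_j/2$ on $[t_j,t_{j+1}]$. Hence $r(t)\to\infty$.
\end{proof}

At the exponents of \cite{SA}, the function $\Psi$ is elementary. The reason is that the law of $V$ is the equilibrium measure of the Riesz kernel $|s|^{h-1}$ on $[-1,1]$. This fact is classical \cite{Car,Lan}, and we include its short proof.

\begin{lemma}\label{L3.4} \emph{(Averaged dissipation at $a=b=h$)}
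Let $p=1+h$ and $m_p:=\EE|V|^p$. For $0\le A_i\le A_j$ with $A_j>0$,
\[
\EE|A_iV_i-A_jV_j|^p=m_p\Big(A_j^p+\frac{1+h}{3-h}A_j^{h-1}A_i^2\Big)\ge\frac{2m_p}{3-h}\big(A_i^p+A_j^p\big),
\]
where $i\ne j$. Equality holds if $A_i=A_j$.
\end{lemma}

\begin{proof}
Fix $|s|<1$. We substitute $t=(s+\xi)/(1+s\xi)$, combine $\xi$ with $-\xi$, and then substitute $\tau=(1-s^2)\xi^2/(1-\xi^2)$. This gives
\begin{align*}
\int_{-1}^1|t-s|^{h-1}(1-t^2)^{-h/2}\,dt
&=(1-s^2)^{h/2}\int_0^1\frac{2\xi^{h-1}(1-\xi^2)^{-h/2}}{1-s^2\xi^2}\,d\xi\\
&=\int_0^\infty\frac{\tau^{h/2-1}}{1+\tau}\,d\tau,
\end{align*}
which does not depend on $s$. By \eqref{C5} with $l=p$, it follows that
\[
J''(s)=ph\,\EE|s-V|^{h-1}=ph\,\EE|V|^{h-1}=2p\,m_p.
\]
Since $J$ is even and continuous, $J(s)=m_p(1+ps^2)$ on $[-1,1]$. The identity now follows from \eqref{C8} and $\EE V^2=1/(3-h)$. With $s=A_i/A_j$, the inequality reads $\frac{1-h}2+\frac{1+h}2s^2\ge s^{1+h}$, which is the weighted AM--GM inequality.
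\end{proof}

\begin{theorem}\label{T3.3} \emph{(The critical deficit at the exponents of Shim and Ahn)}
Let $a=b=h$, fix $\kappa>0$ and $g\in\R^n$, and let $\gamma_c=2(n-1)\kappa/(3-h)$.
\begin{enumerate}
\item Suppose that $\min_ig_i>-\gamma_c$. Then there is $M$ such that, for all $M$-separated gains, \eqref{S} is finite-time stable and every solution vanishes for $t\ge Cr(0)^{1-h}$.
\item Suppose that $\frac1n\sum_ig_i<-\gamma_c$. Then there is $M$ such that, for all $M$-separated gains, \eqref{S} exhibits escape, and $r(t)\to\infty$ for every solution starting in the corresponding set $\mathcal O$.
\item Suppose that $\max_ig_i\le-\gamma_u$, where $\gamma_u:=(n-1)^{1-h}n^h\kappa$. Then $E$ is nondecreasing along every solution, for every choice of the $k_i>0$. Moreover, $\gamma_u<2\gamma_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing Lemma~\ref{L3.4} over all pairs gives
\[
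\Psi(A)\ge m_p\sum_i(g_i+\gamma_c)|A_i|^p,\qquad \Psi(\one)=m_p\sum_i(g_i+\gamma_c).
\]
Hence (1) and (2) follow from Proposition~\ref{P3.2}.

For (3), the linear map $v\mapsto(v_i-v_j)_{i<j}$ has norm at most $n-1$ from $\ell^1$ to $\ell^1$, and at most $\sqrt n$ from $\ell^2$ to $\ell^2$. The Riesz--Thorin theorem gives
\[
\sum_{i<j}|v_i-v_j|^p\le(n-1)^{1-h}n^h\sum_i|v_i|^p.
\]
Thus $\dot E=-\Phi\ge0$. Finally, $\gamma_u/\gamma_c\le(3-h)2^{h-1}$. The right side increases strictly on $[0,1]$ and equals $2$ at $h=1$.
\end{proof}

\begin{remark}\label{R3.3} (A concrete example in the full model)
Consider the example of \cite[Remark 3.2]{SA}. It has $N=3$, $\mathcal N_1=\{1,2\}$, $a=b=\frac12$, $\rho=\frac13$ and $\kappa_f=1$. Its kernel $\phi_f$ equals $1$ on $[0,\frac25]$ and vanishes on $[1,\infty)$. The third pair has $\gamma_3=\gamma_3^*$ and starts at relative rest at distance $(5/2)^{3/4}>\frac32$, inside a zone where its position forces vanish. Here
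\[
\kappa=\tfrac13,\qquad \gamma_c=\tfrac4{15},\qquad \gamma_u=\tfrac{\sqrt2}3.
\]
For $i=1,2$, replace the gains $(\gamma_i,\gamma_i^*)=(1,0)$ used there by $(0,\frac14)$. These pursuers now have no velocity-tracking force, while their evaders have a velocity-evading force. Since $\frac14<\frac4{15}$, we may choose the attraction strengths $k_1,k_2$ by Theorem~\ref{T3.3}(1).

As long as $\|\hat x_1\|_{4/3},\|\hat x_2\|_{4/3}\le\frac15$, the third pair stays at relative rest and each coordinate of the first two errors solves \eqref{S}. For small initial errors, this bound persists by Lyapunov stability. Hence the first two pursuers capture their evaders in finite time, and the third never does. Both conclusions of \cite{SA} thus hold with the velocity inequality reversed.
\end{remark}

\section{Conclusion}\label{sec:4}
For the closed tracking subsystem with constant kernels and unequal attraction gains, we have found exactly when a group of inferior pursuers can be finite-time stable. The condition is $\alpha_2\ge\mu(\alpha_1)$, and under strict inequality the velocity gains play no role near the origin. At the exponents of Shim and Ahn, the critical common deficit for well-separated attraction gains is $2(n-1)\kappa/(3-h)$.

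Several questions remain. At these exponents, the supremum of the tolerable common deficits over all attraction gains lies in $[\gamma_c,\gamma_u]$, and we do not know its exact value. We have not computed the critical deficit on the curved boundary $b=\mu(a)$, $a<h$. We have also not decided the borderline cases, such as $\sum_ig_i=0$ in $(\mathcal R2)$ or a common deficit equal to $\gamma_c$. Finally, it would be of interest to find the corresponding wedge for the kernels in $(\mathcal G4)(2)$--$(4)$ of \cite{SA}, which may vanish at the origin.

\end{document}
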